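\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,stmaryrd,fullpage}

\newcommand{\upto}{\upharpoonright}
\newcommand{\MLR}{\mathrm{MLR}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\cs}{2^{\omega}}
\newcommand{\str}{2^{<\omega}}
\newcommand{\cyl}[1]{\llbracket #1\rrbracket}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{que}[thm]{Question}

\title{Kolmogorov Complexity with Noncomputable Letter Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fraize and Porter studied a variant $K^{(\alpha)}$ of prefix-free complexity in which one letter of a description costs $1$ and the other costs a computable real $\alpha\geq1$. We let $\alpha\geq 1$ be an arbitrary real, while giving the universal machine no oracle. We prove that the Levin-Schnorr theorem still holds: incompressibility for $K^{(\alpha)}$ characterizes Martin-L\"of randomness for the Bernoulli measure associated with $\alpha$. Ordinary prefix-free complexity yields this characterization if and only if $\alpha$ is $K$-trivial, and the $K$-trivial costs are also exactly those for which $K^{(\alpha)}$ is a rescaling of $K$, up to an additive constant. In general the cost acts as a short oracle: after rescaling, $K^{(\alpha)}(x)$ is within $O(\log\log K(x))$ of the complexity of $x$ given the first $\frac12\log K(x)$ bits of the Bernoulli parameter. Along the way we show that a sequence with infinitely many 0s and infinitely many 1s is random for some Bernoulli measure if and only if its initial segments cannot be compressed by arbitrarily many letters of both kinds at once.
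\end{abstract}

\maketitle

\section{Introduction}

The Levin-Schnorr theorem identifies the Martin-L\"of random sequences as those whose initial segments have no short descriptions. Fraize and Porter \cite{FP16} showed that it survives a change in the meaning of ``short''. Give the letter 1 cost $1$ and the letter 0 cost $\alpha\geq1$. Write $\ell_\alpha(\tau)$ for the total cost of a string $\tau$, and $K^{(\alpha)}(x)$ for the cost of the cheapest description of $x$ on a universal prefix-free machine. Let $p_\alpha\in[\frac12,1)$ solve $p^\alpha=1-p$. They proved, for computable $\alpha$, that a sequence $X$ is random for the Bernoulli measure with parameter $p_\alpha$ if and only if
\begin{equation}\label{eq-LS}
K^{(\alpha)}(X\upto n)\geq\ell_\alpha(X\upto n)-O(1).
\end{equation}

The definition of $K^{(\alpha)}$ makes sense for every real $\alpha\geq 1$, because the machine never has to compute the cost of its input. This suggests our question: \emph{what does $K^{(\alpha)}$ measure when $\alpha$ is not computable, and does the Levin-Schnorr theorem still hold for it?} For computable $\alpha$, the function $K^{(\alpha)}$ turns out to be $K/\log(1/p_\alpha)+O(1)$. For other $\alpha$ there is room for something new. The machine cannot consult $\alpha$, but $\alpha$ decides which of its descriptions is cheapest.

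Our first main result is that (\ref{eq-LS}) characterizes Bernoulli randomness for \emph{every} real $\alpha\geq1$, where randomness is defined by tests that have $p_\alpha$ as an oracle. Our second is that this is a restatement of the usual theorem only for countably many costs. We show that the following are equivalent: $\alpha$ is $K$-trivial; $K^{(\alpha)}=K/\log(1/p_\alpha)+O(1)$; and unrelativized $K$-incompressibility with respect to the Bernoulli $p_\alpha$-measure characterizes randomness for that measure. Our third result says how much of the cost leaks into $K^{(\alpha)}$. For every real $\alpha\geq1$,
\[
\log(1/p_\alpha)\,K^{(\alpha)}(x)=K\bigl(x\bigm| p_\alpha\upto\lfloor\tfrac12\log K(x)\rfloor\bigr)+O(\log\log K(x)).
\]

The closest earlier work concerns \emph{blind} randomness, in which tests for a noncomputable measure have no oracle. Kjos-Hanssen \cite{KH10} proved that blind and ordinary randomness coincide for Bernoulli measures. Porter \cite[Section 5]{Por19} noted the lack of an initial segment complexity characterization of blind randomness, and showed that the natural candidate $K(X\upto n)\geq-\log\mu_p(X\upto n)-O(1)$ fails for Bernoulli parameters $p\geq_T\emptyset'$. Our first result supplies such a characterization for all $p\in(0,1)$, and our second determines exactly where the natural candidate fails. Takahashi \cite{Tak14} obtained a blind Levin-Schnorr theorem for measures whose logarithm is computable up to an additive constant, a condition that no noncomputable Bernoulli measure satisfies. Two of our tools are classical in this area. Comparing a string with its rearrangements goes back to Kolmogorov and Martin-L\"of \cite{ML66}, and the resolution $1/\sqrt n$ for a Bernoulli parameter is familiar from Rissanen \cite{Ris78} and Vovk \cite{Vov86}.

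The paper is organized as follows. Section \ref{sec-background} collects the background. In Section \ref{sec-KC} we prove a KC theorem for a machine that does not know the cost. Section \ref{sec-MLR} contains the Levin-Schnorr theorem, which we derive from a parameter-free characterization of Bernoulli randomness. There we also show that measuring $K^{(\alpha)}$ against ordinary length yields randomness relative to $\alpha$. Section \ref{sec-triv} treats $K$-triviality. Finally, in Section \ref{sec-dim} we prove the formula above and express the largest saving of rescaled $K^{(\alpha)}$ over $K$ in terms of the effective dimensions of $p_\alpha$.

\section{Background}\label{sec-background}

\subsection{Notation}
We write $\#_i(\sigma)$ for the number of $i$'s in $\sigma\in\str$, and $\fr(\sigma)=\#_1(\sigma)/|\sigma|$. For $R\subseteq\str$, the open set generated by $R$ is $\cyl R$. Logarithms are to base 2. For a string $\rho$, let $I_\rho=[0.\rho,\,0.\rho+2^{-|\rho|})$. We identify $p\in(0,1)$ with the binary expansion for which $p\in I_{p\upto n}$ for all $n$. Implicit constants may depend on $p$. For standard facts we refer to \cite{DH10}.

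\subsection{Letter costs and Bernoulli measures}
Fix a prefix-free machine $U$ that is universal in the usual sense: for each prefix-free machine $M$ there is a string $\rho_M$ with $U(\rho_M\tau)=M(\tau)$ for all $\tau$. Following \cite{FP16}, but for all real $\alpha\geq1$, put
\[
\ell_\alpha(\tau)=\#_1(\tau)+\alpha\,\#_0(\tau),\qquad K^{(\alpha)}(x)=\min\{\ell_\alpha(\tau):U(\tau)=x\}.
\]
The Bernoulli $p$-measure is given by $\mu_p(\tau)=p^{\#_1(\tau)}(1-p)^{\#_0(\tau)}$. For $p\in(0,1)$ define
\[
L_p(\tau)=-\log\mu_p(\tau),\qquad \Kh_p(x)=\min\{L_p(\tau):U(\tau)=x\}.
\]
Then $\Kh_{1/2}=K$, and
\begin{equation}\label{eq-dict}
L_{p_\alpha}=\log(1/p_\alpha)\,\ell_\alpha,\qquad \Kh_{p_\alpha}=\log(1/p_\alpha)\,K^{(\alpha)}.
\end{equation}
So $\Kh_p$ is $\alpha$-complexity measured in bits, and we work with it throughout. As $L_p$ is additive, $\Kh_p(M(\tau))\leq L_p(\tau)+O(1)$ for each prefix-free machine $M$. Note that $\alpha\equiv_Tp_\alpha$.

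\subsection{Randomness and Kolmogorov complexity}
We write $K^p$ for prefix-free complexity with oracle $p$, and $m(x)=2^{-K(x)}$. By the \emph{coding theorem}, every lower semicomputable $f\geq0$ with $\sum_xf(x)<\infty$ is $O(m)$. We also use its conditional and relativized forms.

For $p\in[0,1]$, let $\MLR_{\mu_p}$ be the set of sequences that pass every $\mu_p$-Martin-L\"of test relative to $p$. A sequence is \emph{Bernoulli random} if it lies in one of these sets. Every $X\in\MLR_{\mu_p}$ satisfies $\fr(X\upto n)\to p$. For $p\in(0,1)$, the relativized Levin-Schnorr theorem states that
\begin{equation}\label{eq-relLS}
X\in\MLR_{\mu_p}\iff K^p(X\upto n)\geq L_p(X\upto n)-O(1).
\end{equation}

\begin{thm}[Levin \cite{Lev73}; see \cite{BGHRS11}]\label{thm-class}
There are uniformly $\Sigma^0_1$ classes $\mathcal V_d$, with $\mu_q(\mathcal V_d)\leq2^{-d}$ for all $q\in[0,1]$, each of which contains every sequence that is not Bernoulli random.
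\end{thm}

Indeed, let $(\mathcal U^Z_d)$ be a universal $\mu_{0.Z}$-test relative to $Z$, uniformly in $Z\in\cs$. Then $\mathcal V_d=\bigcap_Z\mathcal U^Z_d$ is effectively open by compactness.

\subsection{$K$-triviality and effective dimension}
A sequence $A$ is \emph{$K$-trivial} if $K(A\upto n)\leq K(n)+O(1)$. There are countably many such sequences, and some are noncomputable.

\begin{thm}[Nies \cite{Nie05}, in part with Hirschfeldt]\label{thm-nies}
The following are equivalent: $A$ is $K$-trivial; $K^A=K+O(1)$; every Martin-L\"of random sequence is Martin-L\"of random relative to $A$.
\end{thm}

In particular, $\alpha$ is $K$-trivial if and only if $p_\alpha$ is. The effective Hausdorff and packing dimensions $\dim(A)$ and $\Dim(A)$ are the lower and upper limits of $K(A\upto n)/n$.

\section{Real letter costs and Kolmogorov complexity}\label{sec-KC}

\subsection{Comparing nearby costs}
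To price a typical string of length about $4^n$, it is enough to know $n$ bits of $p$.

\begin{lem}\label{lem-compare}
Let $0<\eta\leq q\leq p\leq q'\leq1-\eta$ with $q'=q+2^{-n}$, and let $|\tau|\leq A4^n$.
\begin{enumerate}[(i)]
\item If $\bigl|\#_1(\tau)-q|\tau|\bigr|\leq A2^n$, then $|L_p(\tau)-L_q(\tau)|\leq3A/\eta^2$. In particular, $|L_p(\tau)-L_q(\tau)|\leq 3/\eta^2$ whenever $|\tau|\leq2^n$.
\item $\min\{L_q(\tau),L_{q'}(\tau)\}\leq L_p(\tau)+A/\eta^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f(r)=\ln\mu_r(\tau)$ for $r\in[q,q']$. In case (i),
\[
|f'(r)|=\frac{\bigl|\#_1(\tau)-r|\tau|\bigr|}{r(1-r)}\leq\frac{2A2^n}{\eta^2},
\]
and we integrate over an interval of length at most $2^{-n}$. For (ii), we have $|f''|\leq A4^n/\eta^2$. Hence $f$ is within $A/(8\eta^2)$ of its linear interpolant on $[q,q']$.
\end{proof}

\subsection{A KC theorem for unknown costs}
The $\alpha$-KC theorem of \cite{FP16} searches for strings of a prescribed cost, which requires knowing $\alpha$. We instead serve requests for every guess $\rho$ at an initial segment of $p$. Different guesses of the same length are kept apart by the letter frequency of a block of the description. Guesses of different lengths are kept apart by a short header.

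A \emph{header machine} is a prefix-free machine $H$ with values in $\omega$ such that $|\pi|\leq2^{H(\pi)}$ for all $\pi\in\dom(H)$.

\begin{thm}\label{thm-KC}
Let $H$ be a header machine. Let $(W_\rho)_{\rho\in\str}$ be uniformly c.e.\ sets of requests $(k,x)\in\omega\times\str$, with $4^{|\rho|-1}\leq k\leq4^{|\rho|+2}$ for $(k,x)\in W_\rho$. Suppose that $p\in(0,1)$ and $C>0$ satisfy
\begin{equation}\label{eq-load}
\sum_{(k,x)\in W_{p\upto n}}2^{-k}\leq C\,\mu_p(H^{-1}(n))
\end{equation}
for all large $n$. Then $\Kh_p(x)\leq k+O(1)$ for all large $n$ and all $(k,x)\in W_{p\upto n}$.
\end{thm}

Nothing is assumed about the weight of $W_\rho$ when the guess $\rho$ is wrong.

\begin{proof}
Fix a rational $\eta$ with $0<\eta<p<1-\eta$ and an integer $a$ with $4^{-a}\log(1/\eta)\leq1/8$. We build a prefix-free machine $M$ by running one process for each $\rho$ such that $I_\rho\subseteq[\eta,1-\eta]$ and $n=|\rho|$ exceeds a fixed, sufficiently large threshold. Write $q=0.\rho$.

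\emph{Bins.} A \emph{$\rho$-bin} is a string $\theta=\pi\xi$ with
\[
H(\pi)=n,\qquad|\xi|=4^{n-a},\qquad\fr(\xi)\in I_\rho.
\]
The $\rho$-bins form a finite set, c.e.\ uniformly in $\rho$. The bins for all $\rho$ together form a prefix-free set, and no bin belongs to two processes, since $\pi$ determines $n$ and then $\xi$ determines $\rho$. Moreover,
\begin{equation}\label{eq-bigbin}
L_q(\theta)\leq(2^n+4^{n-a})\log(1/\eta)\leq4^{n-1}.
\end{equation}
With $N=4^{n-a}$, the frequency condition says that $\#_1(\xi)\in[qN,\,qN+2^{-a}\sqrt N)$. By the Berry-Esseen theorem, the $\mu_q$-probability of this is bounded below, uniformly for $q\in[\eta,1-\eta]$ and large $n$. Applying Lemma \ref{lem-compare}(i) to the headers, we obtain a constant $c>0$ such that for $\rho=p\upto n$,
\begin{equation}\label{eq-supply}
\sum_{\theta\text{ a $\rho$-bin}}\mu_q(\theta)\geq c\,\mu_p(H^{-1}(n)).
\end{equation}
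Fix an integer $b\geq2$ with $2^{-b}C<c/2$. Put $D=17/\log(1/(1-\eta))$, and fix an integer $A\geq D$ with $A^2\geq2D/\eta$.

\emph{Allocation.} As in arithmetic coding, represent a bin $\theta$ by a half-open interval of length $\mu_q(\theta)$. Subdivide it repeatedly, so that each extension $\theta\zeta$ has a subinterval of length $\mu_q(\theta\zeta)$. The $\rho$-process handles its requests one at a time and uses its bins one at a time, in order of enumeration.

To handle $(k,x)$, let $s=2^{-k-b}$. By (\ref{eq-bigbin}), $s\leq\mu_q(\theta)/4$ for every $\rho$-bin $\theta$. If less than $s$ of the current bin is uncut, abandon that bin and wait for the next. Cut off the leftmost uncut piece of length $s$. Let $\theta\zeta$ be the shortest string whose interval contains the midpoint of the piece and has length at most $s/2$. This interval lies inside the piece, and by minimality
\begin{equation}\label{eq-piece}
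\mu_q(\theta\zeta)>\eta s/2.
\end{equation}
Thus $L_q(\theta\zeta)\leq k+b+1+\log(1/\eta)\leq17\cdot4^n$, and so $|\theta\zeta|\leq D4^n$. If
\begin{equation}\label{eq-typical}
\bigl|\#_1(\zeta)-q|\zeta|\bigr|\leq A2^n,
\end{equation}
\emph{accept} the piece and set $M(\theta\zeta)=x$. Otherwise \emph{discard} the piece and try again. The pieces are disjoint, so $M$ is prefix-free.

\emph{Verification.} The strings $\zeta$ from the discarded pieces of a bin $\theta$ form a prefix-free set, have length at most $D4^n$, and violate (\ref{eq-typical}). By Kolmogorov's maximal inequality, their total $\mu_q$-measure is at most $D/(4A^2)\leq\eta/8$. By (\ref{eq-piece}), the discarded pieces therefore have total length at most $\mu_q(\theta)/4$. When $\theta$ is abandoned, less than $\mu_q(\theta)/4$ is uncut. So accepted pieces fill at least half of every abandoned bin.

Let $\rho=p\upto n$ with $n$ large, and suppose that some request in $W_\rho$ is never served. Then every $\rho$-bin is abandoned. Each request has at most one accepted piece, so (\ref{eq-supply}) and (\ref{eq-load}) give
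\[
\tfrac c2\,\mu_p(H^{-1}(n))\leq2^{-b}C\,\mu_p(H^{-1}(n)).
\]
Since $W_\rho\neq\emptyset$, the measure here is positive by (\ref{eq-load}). This contradicts the choice of $b$.

Hence each $(k,x)\in W_\rho$ receives a description $\tau=\pi\xi\zeta$ with $L_q(\tau)\leq k+O(1)$ and $|\tau|\leq A4^n$. Adding the contributions of the three parts gives $|\#_1(\tau)-q|\tau||\leq(A+2)2^n$. By Lemma \ref{lem-compare}(i), $L_p(\tau)\leq k+O(1)$.
\end{proof}

\subsection{Bounds for $\alpha$-complexity}
Recall von Neumann's procedure \cite{vN51}: read the input in pairs, output 0 for 01, output 1 for 10, and skip 00 and 11. Under any $\mu_p$ with $p\in(0,1)$, the output is uniformly distributed and independent of the positions of the skipped pairs.

\begin{lem}\label{lem-header}
There is a header machine $H$ such that, for each $p\in(0,1)$, we have $\mu_p(H^{-1}(n))\geq m(n)/2$ for all large $n$.
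\end{lem}

\begin{proof}
Set $H(\pi)=n$ if $|\pi|\leq2^n$, the string $\pi$ consists of pairs the last of which is not skipped, and von Neumann's procedure turns $\pi$ into a $U$-description of $n$. The domain is prefix-free. The procedure's output begins with a given shortest description of $n$ with probability $m(n)$. Conditional on this, the expected number of input bits needed is $K(n)/(p(1-p))=O(\log n)$. Now apply Markov's inequality.
\end{proof}

\begin{thm}\label{thm-sandwich}
For every $p\in(0,1)$,
\[
K^p(x)-O(1)\leq\Kh_p(x)\leq K(x)+O(1).
\]
\end{thm}

\begin{proof}
The function $x\mapsto\mu_p(U^{-1}(x))$ is lower semicomputable relative to $p$, has sum at most 1, and is at least $2^{-\Kh_p(x)}$. This gives the first inequality.

For the second, when $|\rho|=n$ let
\[
W_\rho=\{(k,x):K(x)\leq k,\ 4^n\leq k<4^{n+1}\}.
\]
The weight $\sum_{(k,x)\in W_\rho}2^{-k}$ is a lower semicomputable function of $n$ with sum at most 2, so it is $O(m(n))$. By Lemma \ref{lem-header}, Theorem \ref{thm-KC} applies. It covers the request $(K(x),x)$ for all but finitely many $x$.
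\end{proof}

\section{$K^{(\alpha)}$-incompressibility and randomness}\label{sec-MLR}

\subsection{The Levin-Schnorr theorem for all costs}
By (\ref{eq-dict}), the next theorem shows that (\ref{eq-LS}) characterizes $\MLR_{\mu_{p_\alpha}}$ for every real $\alpha\geq1$.

\begin{thm}\label{thm-LS}
For every $p\in(0,1)$ and $X\in\cs$,
\[
X\in\MLR_{\mu_p}\iff\Kh_p(X\upto n)\geq L_p(X\upto n)-O(1).
\]
\end{thm}

We will compress nonrandom sequences in a way that lowers all costs at once. Call $x$ \emph{$d$-compressible in both letters} if it has a $U$-description $\tau$ with $\#_0(\tau)\leq\#_0(x)-d$ and $\#_1(\tau)\leq\#_1(x)-d$. Since $p(1-p)\leq1/4$, such a string satisfies
\begin{equation}\label{eq-both}
\Kh_p(x)\leq L_p(x)-2d\qquad\text{for all }p\in(0,1).
\end{equation}

\begin{thm}\label{thm-both}
Let $X$ contain infinitely many 0s and infinitely many 1s. Then $X$ is Bernoulli random if and only if there is some $d$ such that no initial segment of $X$ is $d$-compressible in both letters.
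\end{thm}

The proof rests on a counting lemma. Let $\T(x)$ be the set of rearrangements of $x$. For a set of strings $V$ and a string $\gamma$, let $P_x(V)$ be the fraction of $\T(x)$ that lies in $V$, and $P_x(\gamma)$ the fraction that begins with $\gamma$. Call $x$ \emph{$(V,\gamma)$-light} if $x\in V$ and $P_x(V)\leq P_x(\gamma)$.

\begin{lem}\label{lem-light}
Given a string $\gamma$ and a computable set $V\subseteq\str$ closed under extension, we can effectively find a prefix-free machine $M$ with the following property. Every $(V,\gamma)$-light string has an initial segment $y$ such that $M(\tau)=y$ for some $\tau$ with $\gamma\tau\in\T(y)$.
\end{lem}

\begin{proof}
Go through the light strings $y$ that have no light proper initial segment, in length-lexicographic order. The \emph{candidates} for $y$ are the strings $\tau$ with $\gamma\tau\in\T(y)$. By lightness there are at least $|V\cap\T(y)|$ of them.

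No description assigned earlier is longer than these candidates. So a candidate is unavailable only if it has the form $\tau'\zeta$, where $M(\tau')=y'$ was defined earlier. In that case $y'\zeta\in V\cap\T(y)$, and $y'\zeta\neq y$. The map $\tau'\zeta\mapsto y'\zeta$ is injective, since the strings $y'$ are pairwise incomparable and each has one description. Thus fewer than $|V\cap\T(y)|$ candidates are unavailable. Assign the first available one to $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-both}]
If $X\in\MLR_{\mu_p}$, then $p\in(0,1)$ because $X$ is not constant. The existence of $d$ follows from (\ref{eq-relLS}), Theorem \ref{thm-sandwich} and (\ref{eq-both}).

Now suppose that $X$ is not Bernoulli random, and let $r$ be a limit point of $\fr(X\upto n)$.

\emph{Case 1: $0<r<1$.} Fix a rational $\eta$ with $0<\eta<r<1-\eta$. By Theorem \ref{thm-class}, there are uniformly c.e.\ sets $R_e$ with $X\in\cyl{R_e}$ and $\mu_q(\cyl{R_e})\leq\eta^{2e}/2$ for all $q$. Put $x\in V_e$ if $x$ extends a string of length at most $|x|^{1/4}$ that enters $R_e$ by stage $|x|$. The sets $V_e$ are uniformly computable and closed under extension, and each contains all long initial segments of $X$.

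Let $|x|=n$ and $\fr(x)=q\in[\eta,1-\eta]$. Drawing $l$ positions of $x$ with replacement produces a repetition with probability at most $l^2/n$. Hence the distribution of the first $l$ letters of a random element of $\T(x)$ is within $l^2/n$ of $\mu_q$ in total variation. For $n\geq 2e$ we get
\[
P_x(V_e)\leq\eta^{2e}/2+n^{-1/2},\qquad P_x(0^e1^e)\geq\eta^{2e}-4e^2/n.
\]
So some initial segment of $X$ is $(V_e,0^e1^e)$-light. Combine the machines from Lemma \ref{lem-light} using a prefix-free code for $e$ of length $O(\log e)$. For each $e$, we obtain an initial segment of $X$ that is $(e-O(\log e))$-compressible in both letters.

\emph{Case 2: $r=0$.} Fix an effective numbering of strings. For a string $\sigma$ with number $N$ and $j=\#_1(\sigma)\geq1$, let $V_\sigma$ be the set of its extensions, and let $\gamma_\sigma=1^{j-1}0^{N+j}$. Suppose that $x\succeq\sigma$, $|x|\geq N+2j$ and $\fr(x)=q$. Given that a random element of $\T(x)$ begins with $1^{j-1}$, each later letter is 1 with probability at most $q$. By symmetry among positions and the union bound,
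\[
P_x(V_\sigma)\leq P_x(1^j)\leq q\,P_x(1^{j-1}),\qquad P_x(\gamma_\sigma)\geq\bigl(1-(N+j)q\bigr)P_x(1^{j-1}).
\]
Thus $x$ is $(V_\sigma,\gamma_\sigma)$-light if $q\leq1/(N+j+1)$. When $\sigma\prec X$, some initial segment of $X$ meets these conditions.

Combine the machines from Lemma \ref{lem-light} using the code $0^N1$ for $\sigma$. An initial segment $y$ of $X$ then has a description with $j$ fewer 0s and $j-2$ fewer 1s than $y$. Passing to $U$ adds a fixed string, and $j$ can be arbitrarily large.

The case $r=1$ is symmetric to Case 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-LS}]
The forward direction follows from (\ref{eq-relLS}) and Theorem \ref{thm-sandwich}.

Conversely, assume the inequality, and put $q_n=\fr(X\upto n)$. We can describe $X\upto n$ by its letter counts and its index in $\T(X\upto n)$, a set of size at most $1/\mu_{q_n}(X\upto n)$. With Theorem \ref{thm-sandwich} and Pinsker's inequality, this gives
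\[
\Kh_p(X\upto n)\leq-\log\mu_{q_n}(X\upto n)+O(\log n)\leq L_p(X\upto n)-n(q_n-p)^2+O(\log n).
\]
Therefore $q_n\to p$, and in particular both letters occur infinitely often in $X$. By (\ref{eq-both}) and Theorem \ref{thm-both}, $X$ is Bernoulli random. Its parameter must be $\lim q_n=p$.
\end{proof}

\subsection{Relative randomness without an oracle}
Fraize and Porter call $X$ \emph{generalized $(\alpha,\beta)$-incompressible} if $K^{(\alpha)}(X\upto n)\geq\frac{\log p_\beta}{\log p_\alpha}\ell_\beta(X\upto n)-O(1)$. In our notation, this reads
\[
\Kh_{p_\alpha}(X\upto n)\geq L_{p_\beta}(X\upto n)-O(1).
\]
For computable $\alpha$ and $\beta$, they show that it characterizes $\MLR_{\mu_{p_\beta}}$, whatever the value of $\alpha$. For noncomputable costs the value of $\alpha$ matters, even when $\beta=1$.

\begin{thm}\label{thm-rel}
For every $p\in(0,1)$ and $X\in\cs$, we have $\Kh_p(X\upto n)\geq n-O(1)$ if and only if $X$ is Martin-L\"of random relative to $p$.
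\end{thm}

For example, if $\alpha=1+\Omega$, the generalized $(\alpha,1)$-incompressible sequences are the 2-random ones. We first need a form of the observation in \cite{dLMSS56} that a machine can learn the bias of its coin.

\begin{lem}\label{lem-prob}
For every $p\in(0,1)$, we have $-\log\mu_p(U^{-1}(x))=K^p(x)+O(1)$.
\end{lem}

\begin{proof}
One inequality was noted in the proof of Theorem \ref{thm-sandwich}. For the other, we use a Turing functional $\Phi$ with $\mu_p\{Y:\Phi^Y=p\}\geq1/2$. If $p$ is rational, $\Phi$ ignores $Y$. Otherwise, Hoeffding's inequality gives a $t_0$ such that, with probability at least $1/2$, we have $|\fr(Y\upto t)-p|\leq t^{-1/4}$ for all $t\geq t_0$. These estimates determine the bits of $p$ effectively.

Let $M$ read its input in triples. The first two bits of each triple go to von Neumann's procedure, which produces a sequence $Z$. The third bits form a sequence $Y$. After $t$ triples, $M$ searches for $t$ steps, using only the bits read so far, for an initial segment of $Z$ on which the universal prefix-free oracle machine halts with oracle $\Phi^Y$. At the first success, $M$ halts with the same output. Then $M$ is prefix-free. Since $Y$ and $Z$ are independent, $\mu_p(M^{-1}(x))\geq2^{-K^p(x)-1}$.
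\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rel}]
If $X$ is random relative to $p$, the inequality follows from Theorem \ref{thm-sandwich}. Suppose that it is not. Then for each $d$ there is some $\sigma\prec X$ with $K^p(\sigma,d)\leq|\sigma|-d$. By Lemma \ref{lem-prob}, for a constant $c>0$,
\begin{equation}\label{eq-mass}
\mu_p(U^{-1}(\langle\sigma,d\rangle))\geq c\,2^{d-|\sigma|}.
\end{equation}
We will share out the long extensions of $\sigma$ among the descriptions of $\langle\sigma,d\rangle$.

Enumerate $\dom(U)$ without repetition as $\pi_0,\pi_1,\dots$, and write $U(\pi_t)=\langle\sigma_t,d_t\rangle$. Fix $\eta$ with $0<\eta<p<1-\eta$. Choose a computable sequence $n_0<n_1<\cdots$ with $n_t\geq|\pi_t|+d_t$ and $I_{p\upto n_0}\subseteq[\eta,1-\eta]$. Then $H(\pi_t)=n_t$ defines a header machine.

Let $B$ be a large integer. Given $\rho$ of length $n_t$, put $w_s=\mu_{0.(\rho\upto n_s)}(\pi_s)$ for $s\leq t$. Starting at $0.\sigma_t$, lay off consecutive closed intervals of lengths $B2^{-d_t}w_s$, one for each $s\leq t$ with $U(\pi_s)=U(\pi_t)$, in increasing order of $s$. Call the last one $J_t$, and set
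\[
W_\rho=\{(4^{n_t}-d_t,\,x):|x|=4^{n_t}\text{ and }\overline{I_x}\cap J_t\neq\emptyset\}.
\]
For $\rho$ of any other length, let $W_\rho=\emptyset$.

From now on take $\rho\prec p$. Then $w_s$ does not depend on $t$, and by Lemma \ref{lem-compare}(i) it is within a constant factor of $\mu_p(\pi_s)$. The weight of $W_{p\upto n_t}$ is at most
\[
Bw_t+2^{d_t+2-4^{n_t}}=O(\mu_p(\pi_t)),
\]
because $d_t\leq n_t$ and $\mu_p(\pi_t)\geq\eta^{n_t}$. So Theorem \ref{thm-KC} applies.

Choose $B$ so large that, whenever (\ref{eq-mass}) holds, the intervals $J_t$ with $U(\pi_t)=\langle\sigma,d\rangle$ have total length greater than $2^{-|\sigma|}$. They then cover $\overline{I_\sigma}$, so one of them contains $0.X$. For this $t$ we have $n_t\geq d$. Hence, for all large $d$,
\[
\Kh_p(X\upto4^{n_t})\leq4^{n_t}-d+O(1),
\]
with a constant independent of $d$.
\end{proof}

\section{$K$-triviality and letter costs}\label{sec-triv}

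We can now say exactly when a cost has no effect.

\begin{thm}\label{thm-triv}
For $p\in(0,1)$, the following are equivalent.
\begin{enumerate}[(i)]
\item $p$ is $K$-trivial.
\item $\Kh_p=K+O(1)$.
\item The sequences with $\Kh_p(X\upto n)\geq n-O(1)$ are exactly the Martin-L\"of random sequences.
\item The sequences with $K(X\upto n)\geq L_p(X\upto n)-O(1)$ are exactly the members of $\MLR_{\mu_p}$.
\end{enumerate}
\end{thm}

For $p=p_\alpha$, conditions (iii) and (iv) are the two-parameter theorem of \cite{FP16} for the pairs $(\alpha,1)$ and $(1,\alpha)$. The main work is to derive (i) from (iv). For this we show that $K$-triviality can be tested on tail sums. Put
\[
t(j)=\sum_{i\geq j}m(i),\qquad t_A(j)=\sum_{i\geq j}m(A\upto i).
\]

\begin{lem}\label{lem-tails}
If $\inf_jt_A(j)/t(j)>0$, then $A$ is $K$-trivial.
\end{lem}

\begin{proof}
Fix a rational $c>0$ with $ct(j)<t_A(j)$ for all $j$. Let $(m_s)$ be a computable nondecreasing approximation to $m$ by rational functions of finite support. We approximate a function $g$ on strings from below, starting with $g=0$. At stage $s$ we consider one string $\rho$, each string being considered infinitely often. We raise $g(\rho)$ to $c\,m_s(|\rho|)$, provided that afterwards
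\begin{equation}\label{eq-cones}
\sum_{\tau\succeq\sigma}g(\tau)\leq\sum_{\tau\succeq\sigma}m_s(\tau)\qquad\text{for all }\sigma.
\end{equation}
Thus (\ref{eq-cones}) holds at every stage, and $\sum g\leq1$. By the coding theorem, $g=O(m)$.

A proposed increase at $\rho=A\upto n$ affects (\ref{eq-cones}) only for $\sigma=A\upto j$ with $j\leq n$. The extensions of such a $\sigma$ consist of the strings $A\upto i$ with $i\geq j$, together with disjoint cones that branch off $A$. On each of these cones, (\ref{eq-cones}) already holds. On the strings $A\upto i$, the sum of $g$ after the increase is at most $ct(j)$, which is less than $\sum_{i\geq j}m_s(A\upto i)$ once $s$ is large. So from some stage on, every proposed increase at $\rho$ is carried out. Therefore $g(A\upto n)=c\,m(n)$, and $K(A\upto n)\leq K(n)+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-triv}]
Theorems \ref{thm-nies} and \ref{thm-sandwich} show that (i) implies (ii). Condition (ii) implies (iii) by the Levin-Schnorr theorem, and (iv) by Theorem \ref{thm-LS}. Theorems \ref{thm-rel} and \ref{thm-nies} show that (iii) implies (i).

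Suppose finally that $p$ is not $K$-trivial. We refute (iv), using independent events in the manner of the open-cover arguments for lowness \cite{BM12}. Let
\[
R=\{x:\mu_p(x)<m(x)/2\},\qquad R_j=\{x\in R:|x|\geq16^j\},\qquad\mathcal P=\cs\setminus\cyl R.
\]
The set $\mathcal P$ is closed and has $\mu_p$-measure at least $1/2$. Its members satisfy $K(X\upto n)\geq L_p(X\upto n)-1$. We will find a member outside $\MLR_{\mu_p}$.

We first claim that
\begin{equation}\label{eq-tail}
\mu_p(\cyl{R_j})=O(t_p(j)).
\end{equation}
For $|\rho|=i$, let $f(\rho)$ be the sum of $m(x)$ over all $x$ with $16^i\leq|x|<16^{i+1}$ and $|\fr(x)-0.\rho|\leq2^{1-i}$. Each $x$ is counted for at most five strings $\rho$, so $f=O(m)$ by the coding theorem. The members of $R$ that are counted in $f(p\upto i)$ therefore have total $\mu_p$-weight $O(m(p\upto i))$. Every other string in the same range of lengths has $|\fr(x)-p|>2^{-i}$. By Hoeffding's inequality, those strings have total $\mu_p$-weight at most
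\[
2\cdot16^{i+1}e^{-2\cdot4^i}=O(4^{-i})=O(m(p\upto i)).
\]
Summing over $i\geq j$ proves (\ref{eq-tail}).

Next, let $r_i$ be least with $p^{r_i}<m(i)$. Let $\mathcal E_i$ be the set of sequences whose $r_i$ bits starting at position $16^i$ are all 1. These sets are uniformly $\Sigma^0_1$ relative to $p$, since $\mathcal E_i$ is the union of the corresponding sets for all $r$ with $p^r<m(i)$. Also $p\,m(i)\leq\mu_p(\mathcal E_i)<m(i)$. So they form a Solovay test, and no member of $\MLR_{\mu_p}$ lies in infinitely many of them. As $r_i=O(\log i)$, the sets $\mathcal E_i$ for large $i$ depend on disjoint blocks of bits. Thus, for large $j$,
\begin{equation}\label{eq-union}
\mu_p\Bigl(\bigcup_{i\geq j}\mathcal E_i\Bigr)\geq1-e^{-p\,t(j)}\geq p\,t(j)/2.
\end{equation}

Suppose that $\delta=\mu_p(\mathcal P\cap\cyl\sigma)>0$. By Lemma \ref{lem-tails} and (\ref{eq-tail}), there are arbitrarily large $j$ with $\mu_p(\cyl{R_j})<\delta p\,t(j)/2$. Take one with $16^j\geq|\sigma|$ for which (\ref{eq-union}) holds. The set $\cyl\sigma\setminus\cyl{R\setminus R_j}$ has measure at least $\delta$ and depends only on the first $16^j$ bits. It is therefore independent of $\bigcup_{i\geq j}\mathcal E_i$, and
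\[
\mu_p\Bigl(\mathcal P\cap\cyl\sigma\cap\bigcup_{i\geq j}\mathcal E_i\Bigr)\geq\delta p\,t(j)/2-\mu_p(\cyl{R_j})>0.
\]
So $\sigma$ has a proper extension $\sigma'$ with $\mu_p(\mathcal P\cap\cyl{\sigma'})>0$ and $\cyl{\sigma'}\subseteq\mathcal E_i$ for some $i\geq j$. Repeat this step, starting from the empty string and letting $j$ tend to infinity. The limit lies in the closed set $\mathcal P$ and in infinitely many $\mathcal E_i$.
\end{proof}

\section{Effective dimension and letter costs}\label{sec-dim}

Theorem \ref{thm-sandwich} places $\Kh_p$ between $K^p$ and $K$. In this last section we locate it more precisely.

\begin{thm}\label{thm-half}
Let $p\in(0,1)$. For every string $x$, with $n=\lfloor\frac12\log K(x)\rfloor$,
\[
K(x\mid p\upto n)-O(1)\leq\Kh_p(x)\leq K(x\mid p\upto n)+K(n)+O(1).
\]
\end{thm}

\begin{proof}
We may assume that $n$ is large. For the upper bound, when $|\rho|=n$ let
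\[
W_\rho=\{(k,y):K(y\mid\rho)+K(n)\leq k,\ 4^{n-1}\leq k\leq4^{n+2}\}.
\]
This set has weight at most $2m(n)$, so Theorem \ref{thm-KC} applies with the header machine of Lemma \ref{lem-header}. The number $k=K(x\mid p\upto n)+K(n)$ differs from $K(x)\in[4^n,4^{n+1})$ by $O(n)$. Hence $(k,x)\in W_{p\upto n}$.

For the lower bound, let $\tau$ be a description of $x$ with $L_p(\tau)=\Kh_p(x)$. By Theorem \ref{thm-sandwich}, $|\tau|=O(4^n)$. Let $q$ and $q'$ be the endpoints of $I_{p\upto n}$. By Lemma \ref{lem-compare}(ii),
\[
2^{-\Kh_p(x)}=O\bigl(\mu_q(U^{-1}(x))+\mu_{q'}(U^{-1}(x))\bigr).
\]
The function $y\mapsto\mu_q(U^{-1}(y))+\mu_{q'}(U^{-1}(y))$ has sum at most 2 and is lower semicomputable uniformly in $p\upto n$. The conditional coding theorem finishes the proof.
\end{proof}

Since $K(n)=O(\log\log K(x))$, this proves the formula in the introduction. We can also read off the largest saving that the cost offers at each scale. For large $n$, put
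\[
G_p(n)=\max\{K(x)-\Kh_p(x):4^n\leq K(x)<4^{n+1}\}.
\]

\begin{cor}\label{cor-dim}
For every $p\in(0,1)$,
\[
K(p\upto n)-K(n)-O(1)\leq G_p(n)\leq K(p\upto n)+O(1).
\]
Consequently $\liminf_nG_p(n)/n=\dim(p)$, and
\[
\limsup_{|x|\to\infty}\frac{K(x)-\Kh_p(x)}{\log K(x)}=\frac{\Dim(p)}2.
\]
\end{cor}

\begin{proof}
Let $\rho=p\upto n$. The upper bound follows from Theorem \ref{thm-half} and the inequality $K(x)\leq K(\rho)+K(x\mid\rho)+O(1)$.

For the lower bound, choose $z$ of length $2\cdot4^n$ with $K(z\mid\rho,K(\rho))\geq|z|$, and let $x=\langle\rho,z\rangle$. By symmetry of information, $K(x)=K(\rho)+2\cdot4^n+O(1)$, which lies in $[4^n,4^{n+1})$ for large $n$. On the other hand, $K(x\mid\rho)\leq2\cdot4^n+O(1)$. Theorem \ref{thm-half} now gives $\Kh_p(x)\leq2\cdot4^n+K(n)+O(1)$.

The two limits follow because $K(n)=o(n)$ and $\log K(x)=2n+O(1)$ on the range defining $G_p(n)$.
\end{proof}

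We end with a consequence for the coding theorem. By Lemma \ref{lem-prob}, the descriptions of $x$ taken together have access to all of $p$. By Theorem \ref{thm-half}, the cheapest one sees only about $\frac12\log K(x)$ bits of it. The coding theorem for $\alpha$-complexity would assert that
\begin{equation}\label{eq-coding}
\Kh_p(x)=-\log\mu_p(U^{-1}(x))+O(1).
\end{equation}
This holds for $K$-trivial $p$, by Theorems \ref{thm-nies} and \ref{thm-sandwich}. In the other direction, (\ref{eq-coding}) gives $\Kh_p(p\upto n)=O(\log n)$, and then Corollary \ref{cor-dim} gives $K(p\upto n)=O(\log n)$. So (\ref{eq-coding}) fails whenever $\Dim(p)>0$. We have not settled the remaining cases.

\begin{que}
Does (\ref{eq-coding}) hold for some $p$ that is not $K$-trivial?
\end{que}

\begin{thebibliography}{dLMSS56}

\bibitem[BGH$^+$11]{BGHRS11} L.~Bienvenu, P.~G\'acs, M.~Hoyrup, C.~Rojas, and A.~Shen. Algorithmic tests and randomness with respect to a class of measures. arXiv:1103.1529, 2011.

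\bibitem[BM12]{BM12} L.~Bienvenu and J.~S. Miller. Randomness and lowness notions via open covers. \emph{Ann. Pure Appl. Logic}, 163:506--518, 2012.

\bibitem[dLMSS56]{dLMSS56} K.~de Leeuw, E.~F. Moore, C.~E. Shannon, and N.~Shapiro. Computability by probabilistic machines. In \emph{Automata Studies}, pages 183--212. Princeton University Press, 1956.

\bibitem[DH10]{DH10} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem[FP16]{FP16} C.~Fraize and C.~P. Porter. Kolmogorov complexity and generalized length functions. arXiv:1611.05819, 2016.

\bibitem[KH10]{KH10} B.~Kjos-Hanssen. The probability distribution as a computational resource for randomness testing. \emph{J. Log. Anal.}, 2(10):1--13, 2010.

\bibitem[Lev73]{Lev73} L.~A. Levin. On the notion of a random sequence. \emph{Soviet Math. Dokl.}, 14:1413--1416, 1973.

\bibitem[ML66]{ML66} P.~Martin-L\"of. The definition of random sequences. \emph{Information and Control}, 9:602--619, 1966.

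\bibitem[Nie05]{Nie05} A.~Nies. Lowness properties and randomness. \emph{Adv. Math.}, 197:274--305, 2005.

\bibitem[Por19]{Por19} C.~P. Porter. Effective aspects of Bernoulli randomness. arXiv:1903.09705, 2019.

\bibitem[Ris78]{Ris78} J.~Rissanen. Modeling by shortest data description. \emph{Automatica}, 14:465--471, 1978.

\bibitem[Tak14]{Tak14} H.~Takahashi. Universal test for Hippocratic randomness. arXiv:1412.6988, 2014.

\bibitem[vN51]{vN51} J.~von Neumann. Various techniques used in connection with random digits. \emph{Nat. Bur. Standards Appl. Math. Ser.}, 12:36--38, 1951.

\bibitem[Vov86]{Vov86} V.~Vovk. On the concept of the Bernoulli property. \emph{Russian Math. Surveys}, 41:247--248, 1986. See also arXiv:1612.08859.

\end{thebibliography}

\end{document}
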